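# Minimax Estimators of Dependence Measures for Bivariate Extreme Value Copulas

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Extreme value copulas describe the dependence that remains when componentwise extremes are taken over large samples. In two dimensions they are indexed by one convex function. On the unit exponential scale, the survival function of a pair $(X,Y)$ with such a survival copula is

$$S(x,y)=\exp\{-\ell(x,y)\},\qquad \ell(x,y)=(x+y)A\Big(\frac{y}{x+y}\Big), \tag{1}$$

where the Pickands dependence function $A$ is convex and $\max(t,1-t)\le A(t)\le1$.

The classical nonparametric estimators of $A$ are due to Pickands [12] and Capéraà, Fougères and Genest (CFG) [3]. Segers [13] treated them together. Suzukawa [14] embedded both in a class indexed by a Box–Cox power $\lambda\ge0$ and two weight functions. He compared its members under the Marshall–Olkin and logistic models, computed $\mathrm{Cor}[X^\lambda,Y^\lambda]$, and left convex versions of the estimators for further study. Rank-based estimators were analysed under smoothness conditions by Genest and Segers [7] and Bücher, Dette and Volgushev [1]. Convex modifications were proposed by Hall and Tajvidi [9] and Fils-Villetard, Guillou and Segers [6].

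An estimate of $A$ is commonly summarized by measures of dependence. We ask how accurately such measures can be estimated, and whether one estimator of $A$ can be optimal for all of them. Let $H=A''$ be the spectral measure restricted to $(0,1)$, so that

$$1-A(t)=\int G(t,w)\,H(dw),\qquad G(t,w)=\min\{(1-t)w,\ t(1-w)\}. \tag{2}$$

The possible $H$ are the measures with $\int w\,dH\le1$ and $\int(1-w)\,dH\le1$. Let $\mathcal C$ be the set of nonnegative concave functions on $(0,1)$, and put

$$\theta_\psi(A)=\int\psi\,dH,\qquad\psi\in\mathcal C. \tag{3}$$

This family contains $\int(1-A)\,d\nu$ for every measure $\nu$ on $(0,1)$ with $\int t(1-t)\,d\nu<\infty$. In particular it contains the values $1-A(t)$ and the tail dependence coefficient. It also contains the maximal correlation of $X$ and $Y$.

Write $u=\log\{w/(1-w)\}$ and $\psi(w)=\sqrt{w(1-w)}\,g(u)$. Arrange the numbers $g_k=g(k)$, for integers $|k|\le\log n$, in decreasing order $g_1^*\ge g_2^*\ge\cdots$, and define

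$$V_n(\psi)=\frac1n\sum_j\frac{(g_j^*)^2}{\log(j+1)}. \tag{4}$$

For $n$ independent observations from (1), with no restriction on $A$, we prove the following.

- The minimax mean squared error for $\theta_\psi$ is $V_n(\psi)$ up to absolute constants, for all $n\ge4$ and all $\psi\in\mathcal C$. One rank-based estimator of $A$ attains this order for all $\psi$ simultaneously.
- For the maximal correlation, the minimax mean squared error is asymptotic to $2\log n/(n\log\log n)$, whether or not the margins are known.
- No member of the Box–Cox class is simultaneously minimax up to a constant. Neither is any convex estimator of $A$: for large $n$ it loses a factor of order at least $\log\log n$ for some $\psi$.

The construction uses several earlier ideas. Weighted integrals of the logarithm of an empirical copula appear in [1], and the mixed derivative of a log survival function underlies the estimator of Dabrowska [5]. The logarithm in (4) reflects the infinite Fisher information at independence, which Tawn [15] discussed in parametric models.

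The estimator is defined in Section 2, and its minimax properties are stated in Section 3. Section 4 treats the Box–Cox class and convex estimators. Section 5 contains some remarks, and the Appendix contains the proofs.

## 2. A rank-based estimator of the Pickands dependence function

For $x,y>0$ we always write

$$r=x+y,\qquad w=y/r,\qquad u=\log(y/x).$$

Thus $dx\,dy=r\,dr\,dw$ and $dw=w(1-w)\,du$. The letters $c,C$ denote positive absolute constants. The constants implied by $\lesssim$ and $\asymp$ are also absolute.

Let $\Lambda$ be the measure $w(1-w)\,dr\,H(dw)$ on $(0,\infty)^2$. By (2),

$$R(x,y):=x+y-\ell(x,y)=\int\min\{xw',\,y(1-w')\}\,H(dw')=\Lambda((0,x]\times(0,y]). \tag{5}$$

The partial derivatives $\ell_1,\ell_2$ exist almost everywhere and lie in $[0,1]$. Mollifying $\ell$ and passing to the limit gives the identities of measures

$$\partial_x\partial_y\,e^{\mp\ell}=e^{\mp\ell}(\ell_1\ell_2\,dx\,dy\pm\Lambda). \tag{6}$$

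With the upper signs, (6) is the distribution of $(X,Y)$.

For $\psi\in\mathcal C$, the function $\psi/w=ge^{-u/2}$ is nonincreasing and $\psi/(1-w)=ge^{u/2}$ is nondecreasing. This and differentiation give

$$g(u')\le e^{|u-u'|/2}g(u),\qquad \psi''(w)=\{w(1-w)\}^{-3/2}\{g''(u)-g(u)/4\}, \tag{7}$$

where the second formula applies when $\psi'$ is locally Lipschitz.

The maximal correlation $\rho(A)$ is the supremum of $\mathrm{Cor}[f_1(X),f_2(Y)]$ over nondegenerate square-integrable transformations. Put $\psi_0(w)=\sqrt{w(1-w)}$, which corresponds to $g\equiv1$.

**Lemma 1.** *For every $A$, $\ \rho(A)=\lim_{\lambda\downarrow-1/2}\mathrm{Cor}[X^\lambda,Y^\lambda]=\theta_{\psi_0}(A)$.*

This lemma is preliminary and serves only to identify the parameter. The Marshall–Olkin value of $\rho$ was obtained by Bücher and Staud [2]. The general value is the counterpart of the formula of Chang and Chen [4] for stable laws, and it rests on the same reduction to the intensity of a Poisson process.

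We first estimate $\Lambda$ from two disjoint subsamples, of sizes $m$ and $N\ge m$. For $0<x\le1$, let $\alpha(x)$ be the $\lceil m(1-e^{-x})\rceil$-th smallest $X$-value of the first subsample. Define $\beta(y)$ in the same way from its $Y$-values. With $S_N$ the empirical survival function of the second subsample, put

$$\hat\ell(x,y)=\min\{5,\,-\log S_N(\alpha(x),\beta(y))\},\qquad\hat\Lambda=-\partial_x\partial_y\hat\ell\quad\text{on }(0,1)^2. \tag{8}$$

The function $\hat\ell$ is constant on the cells of a rectangular grid. Hence $\hat\Lambda$ is a signed measure with finitely many atoms. Apart from the truncation at 5, each atom is the logarithm of a cross-ratio of four counts.

Let $\chi(u)=\cos^2(\pi u/2)I(|u|\le1)$, where $I$ is the indicator function. Then $\sum_{k\in\mathbb Z}\chi(u-k)=1$ and $\int\chi=1$. For integers $k$ and $l\ge1$, put $\chi_{kl}(x,y)=\chi(u-k)\chi(\log r+l)$. Define a signed measure $\hat H_{kl}$ on $(0,1)$ by

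$$\int\psi\,d\hat H_{kl}=\int\Phi_{kl}\,d\hat\Lambda,\qquad\Phi_{kl}=\frac{\psi(w)\chi_{kl}}{rw(1-w)}=\frac{g(u)\chi_{kl}}{\sqrt{xy}}. \tag{9}$$

For every $l$ we have $\int\Phi_{kl}\,d\Lambda=\int\psi\,\chi(u-k)\,dH$. The radial levels $l$ therefore all estimate the same part of $H$, and we may average them. The number of useful levels depends on

$$h_k=\sum_{|j-k|\le2}\int\chi(u-j)\,dH,\qquad\eta_k=(e^{|k|}/m)^{1/2},\qquad p_k=h_k+\eta_k.$$

Since $H$ has mass at most 2, we have $\sum_{|k|\le\log m+2}p_k\le C$.

Now fix $1\le m\le n/4$ and divide the sample into parts of sizes $m,m,m$ and $n-3m$. Compute (9) from the first two parts, call the result $\hat H^\circ_{kl}$, and put

$$\hat h_k=\sum_{|j-k|\le2}\hat H^\circ_{j1}((0,1)),\qquad\delta_k=|\hat h_k|+\eta_k,\qquad M_k=\max\{1,\lfloor-\log\delta_k\rfloor\}. \tag{10}$$

Compute $\hat H_{kl}$ from the last two parts. Our estimator is

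$$\hat H=\sum_{|k|\le\log m}\frac1{M_k}\sum_{l=1}^{M_k}\hat H_{kl},\qquad\hat A(t)=1-\int G(t,w)\,\hat H(dw). \tag{11}$$

It satisfies $\hat A(0)=\hat A(1)=1$, and the plug-in estimator of (3) is $\theta_\psi(\hat A)=\int\psi\,d\hat H$. The estimator depends on the data only through the ranks, so its risk is the same when the margins are continuous and unknown.

## 3. Minimax Properties

We begin with deterministic numbers of levels. Let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable, and put $\bar g_k=\max_{|u-k|\le1}g(u)$.

**Lemma 2.** *Let $\mathcal K\subset\mathbb Z$, and let $M_k$, $k\in\mathcal K$, be nonrandom positive integers with $e^{M_k}\eta_k\le e^2$. Then, for $N\ge m$, every $A$ and every $\psi\in\mathcal C$,*

$$\Big\|\sum_{k\in\mathcal K}\Big\{\frac1{M_k}\sum_{l=1}^{M_k}\int\psi\,d\hat H_{kl}-\int\psi\,\chi(u-k)\,dH\Big\}\Big\|_2\le\sqrt{\frac{U_1}N}+C\sqrt{\frac{U_2}m},$$

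*where*

$$U_1=\sum_{k\in\mathcal K}\frac{\bar g_k^2}{M_k},\qquad U_2=\sum_{k\in\mathcal K}\frac{g_k^2(1+e^{M_k}p_k)}{M_k^2}.$$

The bound suggests averaging until $e^{-M_k}$ reaches $p_k$. Rule (10) does this from the data.

**Theorem 3.** *Put $L_k=\log(e+1/p_k)$. For $1\le m\le n/4$, every $A$ and every $\psi\in\mathcal C$,*

$$E_A\{\theta_\psi(\hat A)-\theta_\psi(A)\}^2\le\frac Cm\sum_{|k|\le\log m}\frac{g_k^2}{L_k}.$$

Define the minimax risk

$$\mathcal R_n(\psi)=\inf_T\sup_AE_A\{T-\theta_\psi(A)\}^2.$$

The infimum is over all estimators, including those that use the known exponential margins. For a function $v$ of $u$, write $\|v\|^2=\int_0^1v^2\,dw$.

**Lemma 4.** *Let $q$ and $v$ be bounded nonnegative functions of $u$ with bounded support. Assume that $q$ is bounded away from zero on $\{v>0\}$ and that $\int(q+v)\,du\le\varepsilon\le1/2$. Then, for every $\psi\in\mathcal C$,*

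$$\mathcal R_n(\psi)\ge\frac{(\int\psi v\,du)^2}{n\mathcal I+4\pi^2},\qquad\mathcal I^{1/2}=\frac1{1-\varepsilon}\Big\{\int_{v>0}v^2\log(1+1/q)\,dw\Big\}^{1/2}+C\|v\|.$$

The upper and lower bounds match, which is our main result.

**Theorem 5.** *Let $n\ge4$, and let $\hat A$ be the estimator (11) with $m=\lfloor n/4\rfloor$. For every $\psi\in\mathcal C$,*

$$cV_n(\psi)\le\mathcal R_n(\psi)\le\sup_AE_A\{\theta_\psi(\hat A)-\theta_\psi(A)\}^2\le CV_n(\psi).$$

Taking $\psi=G(t,\cdot)$ shows that the minimax risk for $A(t)$ has order $\min\{t(1-t)/n,\ t^2(1-t)^2\}$, uniformly in $t$. For the moment $\int w^a(1-w)^{1-a}\,dH$ with fixed $0<a<1/2$, the order is $n^{-2a}$. Letting $n\to\infty$ in (4), monotone convergence gives the following criterion.

**Corollary 6.** *For $\psi\in\mathcal C$, we have $\mathcal R_n(\psi)=O(1/n)$ if and only if $g_k\to0$ as $|k|\to\infty$ and the decreasing rearrangement of the whole sequence $(g_k)_{k\in\mathbb Z}$ satisfies $\sum_j(g_j^*)^2/\log(j+1)<\infty$.*

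The maximal correlation fails this criterion. For it we can determine the constant.

**Theorem 7.** *As $n\to\infty$,*

$$\inf_T\sup_AE_A\{T-\rho(A)\}^2=\{2+o(1)\}\frac{\log n}{n\log\log n}.$$

*The rank-based estimator $\theta_{\psi_0}(\hat A)$ with $m=\lfloor n/(4\sqrt{\log\log n})\rfloor$ attains this asymptotic risk.*

The estimator does better at a fixed $A$ for which $h_k$ decreases geometrically in $|k|$, as in the Marshall–Olkin and logistic models. There $L_k$ is at least a multiple of $1+\min(|k|,\log m-|k|)$. With $m=\lfloor n/4\rfloor$, Theorem 3 then gives mean squared error $O(n^{-1}\log\log n)$ for $\rho(A)$.

## 4. Comparison with the Box–Cox class and with convex estimators

Let $\varphi_\lambda(x)=(x^\lambda-1)/\lambda$, $\varphi_0=\log$, and $\xi_i(t)=\min\{X_i/(1-t),Y_i/t\}$. The estimator $\hat A_\lambda$ of [14], with nonrandom weight functions $a$ and $b$, is defined by

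$$\varphi_\lambda\{1/\hat A_\lambda(t)\}=\frac1{n\Gamma(1+\lambda)}\sum_{i=1}^n[\varphi_\lambda\{\xi_i(t)\}-a(t)\varphi_\lambda(X_i)-b(t)\varphi_\lambda(Y_i)]-c_\lambda\{1-a(t)-b(t)\}.$$

The constant $c_\lambda$ makes the right-hand side unbiased for $\varphi_\lambda\{1/A(t)\}$. The Pickands and CFG estimators have $\lambda=1$ and $\lambda=0$.

**Theorem 8.** *Let $\nu$ be a finite measure with finite support in $(0,1)$, and let $\psi=\int G(t,\cdot)\,\nu(dt)$. Under independence, for every $\lambda\ge0$ and all $a,b$,*

$$\sqrt n\int(1-\hat A_\lambda)\,d\nu\xrightarrow{L}N(0,\sigma^2),\qquad\sigma^2\ge\frac16\int_0^1\psi'(w)^2\,dw.$$

*Moreover, for every $B>0$ there is such a $\nu$ for which, under independence and for all $\lambda,a,b$,*

$$\liminf_{n\to\infty}\ E\Big\{\int(1-\hat A_\lambda)\,d\nu\Big\}^2\Big/\mathcal R_n(\psi)\ge B.$$

Thus no choice of power and weights gives the property in Theorem 5.

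Like $\hat A_\lambda$, the estimator (11) need not be convex. One might try to repair this by taking a convex minorant or a projection. The next theorem shows that every such repair destroys simultaneous minimaxity. Let $\mathcal C_0=\{\psi\in\mathcal C:\psi\le\psi_0\}$.

**Theorem 9.** *There is an absolute $n_0$ such that, for $n\ge n_0$, every estimator $\tilde A$ whose values are convex functions satisfies*

$$\sup_{\psi\in\mathcal C_0}\sup_AE_A\Big\{\int\psi\,d\tilde A''-\theta_\psi(A)\Big\}^2\ge c\,\frac{\log n}n,$$

*even if it uses the known margins. For the estimator of Theorem 5, the same supremum is at most $C\log n/(n\log\log n)$.*

## 5. Concluding Remarks

Formula (4) has a simple interpretation. Each unit interval of $u$ contributes to the variance, and its contribution can be divided by the logarithm of the reciprocal of its spectral mass. The total mass is bounded, so the $j$-th largest mass is $O(1/j)$. A least favourable $H$ puts the largest masses where $g$ is largest.

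Our results concern independent bivariate observations with an exact extreme value copula. We have not optimized the absolute constants or carried out simulations. Since $\log\log n$ grows slowly, the theorems do not rank the estimators at moderate sample sizes. We also do not know whether some convex estimator attains the lower bound of Theorem 9.

## Appendix

**Proof of Lemma 1.**

Put $\theta=\theta_{\psi_0}(A)$. By the Cauchy–Schwarz inequality, $\theta\le1$. Add multiples of Lebesgue measure on $\{y=\infty\}$ and $\{x=\infty\}$ to $\Lambda$, so that both margins on $(0,\infty)$ become Lebesgue measure. Call the result $\bar\Lambda$. By (5), the coordinatewise minima of a Poisson process with intensity $\bar\Lambda$ have survival function (1).

For square-integrable functionals $F_1,F_2$ of this process, the Fock space identity (Last and Penrose [11]) states that

$$\mathrm{Cov}[F_1,F_2]=\sum_{j\ge1}\frac1{j!}\int(T_jF_1)(T_jF_2)\,d\bar\Lambda^j.$$

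Here $T_jF$ is the expectation of the $j$-th iterated difference of $F$ under the addition of $j$ points. For $F_1=f_1(X)$, the kernel $T_jF_1$ depends only on $x_1,\dots,x_j$ and vanishes if one of them is infinite. The same holds for $F_2=f_2(Y)$ in the second coordinates.

The first margin of $\sqrt{x/y}\,\Lambda$ and the second margin of $\sqrt{y/x}\,\Lambda$ both equal $\theta$ times Lebesgue measure. By the Cauchy–Schwarz inequality, the $j$-th integral is therefore at most $\theta^j$ times the product of the $L^2(\bar\Lambda^j)$ norms of the two kernels. Summing over $j$ gives $\rho(A)\le\theta$.

Conversely, for $-1/2<\lambda<0$, (6) and $\ell\le r$ give

$$E[(XY)^\lambda]\ge\int(xy)^\lambda e^{-r}d\Lambda=\Gamma(1+2\lambda)\int\{w(1-w)\}^{1+\lambda}dH.$$

As $\lambda\downarrow-1/2$, $E[X^{2\lambda}]=\Gamma(1+2\lambda)\to\infty$ while $E[X^\lambda]$ stays bounded. Hence $\liminf\mathrm{Cor}[X^\lambda,Y^\lambda]\ge\theta$. $\square$

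**Proof of Lemma 2.**

The Bernstein polynomials of the continuous extension of $\psi$ to $[0,1]$ belong to $\mathcal C$ and converge uniformly. Both sides of the inequality are continuous under uniform convergence, so we may assume that $\psi$ is a polynomial.

The assumption implies $|k|\le\log m+2$ on $\mathcal K$, so $\sum_{\mathcal K}p_k\lesssim1$. Below, $k\in\mathcal K$ and $1\le l\le M_k$. Put

$$\Phi=\sum_kM_k^{-1}\sum_l\Phi_{kl},\qquad B_{kl}=\chi_{kl}/(xy).$$

The quantity to be bounded is $\int\Phi\,d(\hat\Lambda-\Lambda)$.

*Step 1: sizes.* On the support of $\chi_{kl}$,

$$r\asymp e^{-l},\qquad\min(x,y)\asymp e^{-l-|k|},\qquad xy\asymp e^{-2l-|k|}. \tag{12}$$

By (7), $|g'|\le g/2$ and $|g''|\le g/2-g''$. Hence $\int_{k-1}^{k+1}(g+|g'|+|g''|)\,du\lesssim g_k$.

The quantity $[F]=\iint|F_{xy}|\,dx\,dy$ is unchanged on passing to the coordinates $(\log x,\log y)$. In these coordinates the support of $\chi_{kl}$ has bounded diameter, and $u$ and $\log r$ have bounded first and second derivatives. Therefore

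$$[\Phi_{kl}]\lesssim g_ke^{l+|k|/2},\qquad[B_{kl}]\lesssim e^{2l+|k|}. \tag{13}$$

The variable $\alpha(x)$ is distributed as $\sum_{j\le i}E_j/(m-j+1)$, where the $E_j$ are independent unit exponentials and $i=\lceil m(1-e^{-x})\rceil\le mx+1$. Every coefficient is at most $e/m$, and the mean is $x+O(1/m)$. The Marcinkiewicz–Zygmund inequality gives $\|\alpha(x)-x\|_6\lesssim\sqrt{x/m}+1/m$. The same holds for $\beta$.

Put $D=\max\{|\alpha(x)/x-1|,|\beta(y)/y-1|\}$ and $d_{kl}=\eta_ke^{l/2}$. On the support of $\chi_{kl}$,

$$d_{kl}^2\lesssim\eta_k\lesssim1,\qquad\|D\|_6\lesssim d_{kl}. \tag{14}$$

*Step 2: the estimated margins.* Let $F$ have compact support in $(0,1)^2$ and a Lipschitz gradient. Define

$$\tilde F(s,t)=\iint I\{\alpha(x)<s,\ \beta(y)<t\}F_{xy}\,dx\,dy=F(\hat x(s),\hat y(t)),$$

where $\hat x(s)=\sup\{x\in(0,1]:\alpha(x)<s\}$, $\sup\emptyset=0$, and $\hat y$ is defined similarly. The map $F\mapsto\tilde F$ preserves products and inequalities, and $\tilde F$ vanishes outside $(0,\alpha(1)]\times(0,\beta(1)]$.

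Since $F_{xy}$ integrates to zero in each variable, the indicator may be replaced by $I\{\alpha(x)\ge s,\beta(y)\ge t\}$. Thus, for a measure $\Pi$ on $(0,\infty)^2$ with finite distribution function $\Pi(s,t)$,

$$\int\tilde F\,d\Pi=\iint\Pi(\alpha(x),\beta(y))F_{xy}\,dx\,dy,\qquad\int F\,d\Pi=\iint\Pi(x,y)F_{xy}\,dx\,dy. \tag{15}$$

We claim that, if $F$ is supported in the support of $\chi_{kl}$, then

$$\Big\|\int(\tilde F-F)\,d\Lambda\Big\|_2\lesssim[F]\,e^{-l-|k|}d_{kl}\,p_k. \tag{16}$$

Split $H$ into its restrictions to $|u-k|\le2$ and to the complement. Let $R=R^{\rm in}+R^{\rm out}$ be the corresponding decomposition of (5), and abbreviate $\alpha=\alpha(x)$, $\beta=\beta(y)$. Both parts are nondecreasing and homogeneous of degree one. Each therefore changes by at most $D$ times its value when $(x,y)$ is replaced by $(\alpha,\beta)$. In particular,

$$|R^{\rm in}(\alpha,\beta)-R^{\rm in}(x,y)|\le Dh_k\min(x,y).$$

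On the cone $|u-k|\le2$, we have $R^{\rm out}(x,y)=a_1x+a_2y$ with $a_1,a_2\ge0$. If $(x,y)$ is in the support of $F$ and $D\le1/3$, then $(\alpha,\beta)$ lies in this cone. Since $R^{\rm out}(x,y)\le\min(x,y)$,

$$|R^{\rm out}(\alpha,\beta)-a_1\alpha-a_2\beta|\le2D\min(x,y)I(D>1/3)\le18D^3\min(x,y).$$

Functions of one variable integrate to zero against $F_{xy}$. By (15) and Minkowski's inequality, the left-hand side of (16) is at most $C[F]e^{-l-|k|}(h_kd_{kl}+d_{kl}^3)$. By (14), this proves the claim.

Applying (16) to $\Phi_{kl}$, and then the Cauchy–Schwarz inequality, we obtain

$$\Big\|\int(\tilde\Phi-\Phi)\,d\Lambda\Big\|_2\lesssim\frac1{\sqrt m}\sum_k\frac{g_ke^{M_k/2}p_k}{M_k}\le\Big(\frac{U_2}m\sum_kp_k\Big)^{1/2}\lesssim\sqrt{\frac{U_2}m}. \tag{17}$$

*Step 3: linearization.* Let $\Omega=\{\alpha(1)\le2,\ \beta(1)\le2\}$. Hoeffding's inequality gives $\Pr(\Omega^c)\le2e^{-cm}$. We always have

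$$\Big|\int\Phi\,d(\hat\Lambda-\Lambda)\Big|\le6[\Phi]\lesssim\sqrt m\sum_kg_k/M_k\le(m|\mathcal K|U_2)^{1/2}.$$

So $\Omega^c$ contributes at most $C\sqrt{U_2/m}$ to the $L^2$ norm.

On $\Omega$ we have $S(\alpha,\beta)\ge e^{-4}$. Evaluating $S$ and $S_N$ at $(\alpha,\beta)$, we get

$$-\hat\ell=\log S+(S_N-S)/S+O\{(S_N-S)^2\},$$

with an absolute constant. Integrate against $\Phi_{xy}$ and use (15). This gives

$$\int\Phi\,d\hat\Lambda=\int\tilde\Phi\,d\Lambda+\frac1N\sum_i\{\Psi(X_i,Y_i)-E[\Psi\mid\alpha,\beta]\}+\mathrm{Rem}, \tag{18}$$

where the sum is over the second subsample and

$$\Psi(X,Y)=\iint I\{\alpha(x)<X,\ \beta(y)<Y\}\,e^{\ell(\alpha(x),\beta(y))}\Phi_{xy}\,dx\,dy.$$

Given the first subsample, the fourth moment of the centred binomial proportion $S_N-S$ is at most $C(\alpha+\beta+1/N)^2/N^2$. Since $e^l\lesssim m\le N$, it follows that $\|(S_N-S)^2\|_2\lesssim e^{-l}/m$ on the support of $\chi_{kl}$. By (13), $\sum_k\eta_k\lesssim1$ and $\eta_k\lesssim e^{-M_k}\lesssim M_k^{-2}$,

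$$\|I(\Omega)\,\mathrm{Rem}\|_2\lesssim\frac1{\sqrt m}\sum_kg_k\eta_k\lesssim\sqrt{\frac{U_2}m}. \tag{19}$$

*Step 4: the linear term.* Write $W=e^\ell$. For $\alpha<X$ and $\beta<Y$,

$$W(\alpha,\beta)=W(X,Y)-\int_\alpha^XW_1(s,Y)\,ds-\int_\beta^YW_2(X,t)\,dt+(\partial_1\partial_2W)((\alpha,X]\times(\beta,Y]).$$

Fubini's theorem gives

$$\Psi=(W\tilde\Phi)(X,Y)-\int_0^X(W_1\tilde\Phi)(s,Y)\,ds-\int_0^Y(W_2\tilde\Phi)(X,t)\,dt+\int_{(0,X]\times(0,Y]}\tilde\Phi\,d(\partial_1\partial_2W).$$

Condition on a first subsample in $\Omega$, so that $\tilde\Phi$ vanishes outside $(0,2]^2$. Put $\Pi=(\sqrt s+\sqrt t)\,ds\,dt+\Lambda$. By (6), the second moment of the first term is

$$\int\tilde\Phi^2e^\ell(\ell_1\ell_2\,ds\,dt+d\Lambda)\le\iint\tilde\Phi^2ds\,dt+C\int\tilde\Phi^2d\Pi.$$

Each of the other three terms has second moment at most $C\int\tilde\Phi^2d\Pi$. For the second term, use the bound 1 on the density of $Y$ and

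$$\Big(\int_0^2\tilde\Phi\,ds\Big)^2\le\int_0^2s^{-1/2}ds\int_0^2\tilde\Phi^2\sqrt s\,ds.$$

The third term is symmetric. For the fourth, use (6), the same inequality, and $\Lambda((0,2]^2)\le2$.

Since $\sum\chi_{kl}\le1$, Jensen's inequality gives $\Phi^2\le\sum_k\bar g_k^2M_k^{-2}\sum_lB_{kl}$. Direct integration gives $\iint B_{kl}\,dx\,dy=1$ and $\int B_{kl}\,d\Lambda\lesssim e^lh_k$. From (12)–(16),

$$E\iint\tilde B_{kl}\,ds\,dt\le1+Cd_{kl},\qquad E\iint\tilde B_{kl}(\sqrt s+\sqrt t)\,ds\,dt\lesssim e^{-l/2},\qquad E\int\tilde B_{kl}\,d\Lambda\lesssim e^lp_k.$$

Here the first two bounds use $|\alpha\beta-xy|\le xy(2D+D^2)$ and $\alpha\beta(\sqrt\alpha+\sqrt\beta)\le2xy\sqrt r\,(1+D)^{5/2}$.

Sum over $l$ and $k$, using $\sum_ld_{kl}\lesssim1$ and $\bar g_k\lesssim g_k$. We obtain

$$E\iint\tilde\Phi^2ds\,dt\le U_1+CU_2,\qquad E\int\tilde\Phi^2d\Pi\lesssim U_2.$$

Therefore $\|I(\Omega)\Psi\|_2\le\sqrt{U_1}+C\sqrt{U_2}$. The summands in (18) are conditionally independent and centred, so on $\Omega$ their average has $L^2$ norm at most $N^{-1/2}$ times this bound. Together with (17) and (19), this proves the lemma. $\square$

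**Proof of Theorem 3.**

Apply Lemma 2 with $\psi\equiv1$, $\mathcal K=\{j\}$, $M_j=1$ and $N=m$, where $|j|\le\log m+2$. In this case $g_j=2\cosh(j/2)$. It follows that $\|\hat h_k-h_k\|_2\lesssim\eta_k$ for $|k|\le\log m$.

By (10), $e^{M_k}\le\max(e,1/\delta_k)$. Also $p_k/\delta_k\le1+|\hat h_k-h_k|/\eta_k$. Hence

$$E\delta_k\lesssim p_k,\qquad\|e^{M_k}p_k\|_2\lesssim1,\qquad e^{M_k}\eta_k\le e. \tag{20}$$

Markov's inequality gives $\Pr(\delta_k>\sqrt{p_k})\lesssim\sqrt{p_k}$, and $M_k\gtrsim L_k$ on the complementary event. Thus

$$\|1/M_k\|_4\lesssim1/L_k+p_k^{1/8}\lesssim1/L_k.$$

For the given $\psi$, with $\mathcal K=\{k:|k|\le\log m\}$, we conclude that

$$EU_1\lesssim\sum_kg_k^2/L_k,\qquad EU_2\lesssim\sum_kg_k^2/L_k^2.$$

Let $K=\lfloor\log m\rfloor$. The sum $\sum_{|k|\le K}\chi(u-k)$ equals one on $[-K,K]$. By (7), the part of $\theta_\psi(A)$ omitted from (11) is at most

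$$2\sup_{|u|\ge K}\psi\le2(g_K+g_{-K})e^{-K/2}.$$

Moreover, $L_{\pm K}\asymp1$. The $M_k$ are independent of the last two subsamples, so Lemma 2 applies conditionally on them. This gives

$$\|\theta_\psi(\hat A)-\theta_\psi(A)\|_2\le\Big(\frac{EU_1}{n-3m}\Big)^{1/2}+C\Big(\frac1m\sum_{|k|\le K}\frac{g_k^2}{L_k^2}\Big)^{1/2}. \tag{21}$$

The theorem follows because $L_k\ge1$ and $n-3m\ge m$. $\square$

**Proof of Lemma 4.**

First let $H=q\,du$ be any measure with a bounded density of bounded support and mass at most $\varepsilon$. Then $\ell_1,\ell_2\ge1-\varepsilon$ and $\ell\ge r/2$. By (6), $(X,Y)$ has density

$$f=e^{-\ell}Q,\qquad Q=\ell_1\ell_2+q(u)/r\ge(1-\varepsilon)^2(r+q)/r.$$

Since $\int_0^\infty e^{-r/2}(r+q)^{-1}dr\le\log(1+1/q)+2$,

$$E\Big(\frac v{rQ}\Big)^2\le\frac1{(1-\varepsilon)^2}\int_{v>0}v^2\{\log(1+1/q)+2\}\,dw. \tag{22}$$

Let $R^v$ be the function (5) for the measure $v\,du$. Its partial derivatives are

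$$R_1^v=\int_0^w\frac{v}{1-w'}\,dw',\qquad R_2^v=\int_w^1\frac v{w'}\,dw'.$$

By Hardy's inequality [10], each has $L^2(dw)$ norm at most $2\|v\|$. Also $R^v\le r\|v\|$, because $G(t,w)\le w(1-w)$. Hence

$$E\Big(\frac{R_1^v+R_2^v}Q\Big)^2+E(R^v)^2\lesssim\|v\|^2. \tag{23}$$

Now consider the path $H_s=(q+sv)\,du$, $0\le s\le1$. Its densities are positive and smooth in $s$, and their derivatives are dominated by a multiple of the integrable function $e^{-r/2}(r+1/r)$. The score is

$$R^v+\{v/r-\ell_2R_1^v-\ell_1R_2^v\}/Q.$$

By (22) and (23), applied to $q+sv\ge q$, the Fisher information is at most $\mathcal I$ for every $s$.

The van Trees inequality (Gill and Levit [8]) bounds the Bayes risk for $s$ from below by the reciprocal of the sum of the average sample information and the information of the prior. The prior density $2\sin^2(\pi s)$ has information $4\pi^2$. Since $\theta_\psi$ is affine in $s$ with slope $\int\psi v\,du$, the lemma follows. $\square$

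**Proof of Theorem 5.**

Since $\sum p_k\le C$, the $j$-th largest $p_k$ is at most $C/j$. The $j$-th largest $1/L_k$ is therefore at most $C/\log(j+1)$. The upper bound follows from Theorem 3 and the rearrangement inequality.

For the lower bound, assume $\psi\not\equiv0$ and put $\Sigma=nV_n(\psi)$. For $|k|\le\log n$, let $j(k)$ be the position of $g_k$ in the decreasing arrangement. On $|u-k|<1/2$, set

$$q=\frac1{4\{j(k)+1\}^2},\qquad v=\frac{\tau g_ke^{|k|/2}}{\log\{j(k)+1\}},$$

and set both functions to zero elsewhere. Then $\int q\,du\le1/4$ and

$$\int v\,du\lesssim\tau g_1^*\sqrt n\lesssim\tau\sqrt{n\Sigma}.$$

Thus Lemma 4 applies with $\varepsilon=1/2$ and $\tau=c/\sqrt{n\Sigma}$. On the $k$-th interval, $dw\asymp e^{-|k|}du$ and, by (7), $\psi\asymp g_ke^{-|k|/2}$. Consequently

$$\int\psi v\,du\asymp\tau\Sigma,\qquad n\mathcal I\lesssim n\tau^2\Sigma\lesssim1.$$

We obtain $\mathcal R_n(\psi)\gtrsim\tau^2\Sigma^2\asymp V_n(\psi)$. $\square$

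**Proof of Theorem 7.**

By Lemma 1, we take $g\equiv1$. Put $J=2\lfloor\log m\rfloor+1$, so that $J\sim2\log n$. By (20), the expected number of $k$ with $\delta_k>(\log J)^2/J$ is at most $CJ/(\log J)^2$. For all other $k$, we have $M_k\ge\log J-2\log\log J-1$. Hence, uniformly in $A$,

$$EU_1\le\{1+o(1)\}J/\log J.$$

As in the preceding proof, $\sum_kL_k^{-2}\lesssim J/(\log J)^2$. Our choice of $m$ satisfies $m=o(n)$ and $n/m=o(\log J)$. The upper bound now follows from (21).

For the lower bound, fix $0<\varepsilon\le1/2$ and put $L=\log n$. On $|u|\le L$, set

$$q=\frac\varepsilon{4L},\qquad v=\frac\tau{\psi_0(w)}=2\tau\cosh(u/2),\qquad\tau=\frac\varepsilon{8\sqrt n},$$

and set $q=v=0$ elsewhere. Then $\int(q+v)\,du\le\varepsilon$, $\int\psi_0v\,du=2L\tau$ and $\|v\|^2=2L\tau^2$. Therefore

$$\mathcal I\sim(1-\varepsilon)^{-2}\,2L\tau^2\log L,\qquad n\mathcal I\to\infty.$$

Lemma 4 gives $\mathcal R_n(\psi_0)\ge\{(1-\varepsilon)^2+o(1)\}\,2L/(n\log L)$. Finally let $\varepsilon\downarrow0$. $\square$

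**Proof of Theorem 8.**

The central limit theorem and the delta method give asymptotic normality. Under independence, the influence function of $1-\hat A_\lambda(t)$ is $\varphi_\lambda\{\xi(t)\}/\Gamma(1+\lambda)$ plus a function of $X$ and a function of $Y$. As an integral in $L^2$,

$$\varphi_\lambda\{\xi(t)\}=\int_0^\infty z^{\lambda-1}[I\{X>(1-t)z,\ Y>tz\}-I(z<1)]\,dz.$$

The projection of the influence function on the orthogonal complement of the additive functions is therefore

$$P_t=\frac1{\Gamma(1+\lambda)}\int_0^\infty z^{\lambda-1}[I\{X>(1-t)z\}-e^{-(1-t)z}][I(Y>tz)-e^{-tz}]\,dz.$$

Thus $\sigma^2\ge E(\int P_t\,\nu(dt))^2$. Using $\mathrm{Cov}[I(X>x),I(X>x')]\ge e^{-x-x'}\min(x,x')$, we get

$$E[P_sP_t]\ge\frac{G(s,t)}{\Gamma(1+\lambda)^2}\iint(zz')^{\lambda-1}e^{-z-z'}\min(z,z')^2dz\,dz'=G(s,t)\,E\frac{\min(Z,Z')}{\max(Z,Z')},$$

where $Z,Z'$ are independent gamma variables with shape $1+\lambda$. The last expectation is at least

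$$E\frac{ZZ'}{(Z+Z')^2}=\frac{1+\lambda}{6+4\lambda}\ge\frac16.$$

Since $\iint G\,d\nu\,d\nu=\int\psi\,d\nu=\int\psi'^2dw$, the first assertion follows.

For the second, fix an integer $J\ge2$. Let $\psi$ be the piecewise linear function of $w$ that interpolates $\psi_0$ at $0$, at $1$, and at the points $u=-J,\dots,J$. Put $\nu=-\psi''$. Then $g_k=\min\{1,e^{-(|k|-J)/2}\}$, so Theorem 5 gives $n\mathcal R_n(\psi)\lesssim J/\log J$ for all $n\ge4$. On the other hand, Hardy's inequality and (7) give

$$\int\psi'^2dw\ge\frac14\int\frac{\psi^2}{w^2}\,dw=\frac14\int g^2(1-w)^2du\gtrsim J.$$

By the portmanteau theorem, the lower limit of $n$ times the mean squared error is at least $\sigma^2$. The lower limit of the ratio is thus at least $c\log J$, and $J$ is arbitrary. $\square$

**Proof of Theorem 9.**

The last assertion follows from Theorem 5, since $g\le1$ on $\mathcal C_0$. For the first, let $\mathcal R$ be the supremum in the statement, which we may assume finite.

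*Step 1: a family of alternatives.* Put $J=\lfloor(\log n)/4\rfloor$ and $\mu^2=c_1/(n\log n)$, where $c_1$ is a small absolute constant. For $1\le k\le J$ and $\omega\in\{0,1,2\}^J$, define

$$v_k=\frac{\mu\,I(|u-2k|<1)}{\psi_0(w)},\qquad H_\omega=\sum_k\omega_kv_k\,du,\qquad T_k=\frac1\mu\int\psi_0\,\chi(u-2k)\,d\tilde A''.$$

The mass of $H_\omega$ is $O(\mu e^J)$, which is below $1/2$ for large $n$. The statistic $T_k$ is the plug-in estimator of $\omega_k$. Convexity of $\tilde A$ gives $T_k\ge0$.

For any signs $\sigma_k$, the two functions

$$\psi_0(w)\Big\{\frac12\pm\frac1{50}\sum_k\sigma_k\chi(u-2k)\Big\}$$

belong to $\mathcal C_0$, by (7) and $|\chi''|\le5$. Taking their difference gives, for every $\omega$,

$$E_\omega\Big\{\sum_k\sigma_k(T_k-\omega_k)\Big\}^2\le\kappa^2J^2,\qquad\text{where }\kappa=\frac{50\sqrt{\mathcal R}}{\mu J}.$$

First take $\sigma_k$ to be the sign of the bias of $T_k$ under $\omega$. Then average over all choices of signs instead. This yields

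$$\frac1J\sum_k|E_\omega T_k-\omega_k|\le\kappa,\qquad\frac1J\sum_kE_\omega(T_k-\omega_k)^2\le\kappa^2J. \tag{24}$$

*Step 2: a three-point inequality.* Fix $k$ and all coordinates of $\omega$ other than $\omega_k$, and write $v=v_k$. Let $f_i,Q_i,E_i$ refer to $\omega_k=i$, in the notation of the proof of Lemma 4.

The function $\ell$ is affine in $\omega_k$, and $Q$ is quadratic in $\omega_k$ with leading coefficient $R_1^vR_2^v\ge0$. Put $z=(Q_1-Q_0)/Q_1$. Then $Q_0=Q_1(1-z)$ and $Q_2\ge Q_1(1+z)$, so

$$f_0f_2\ge f_1^2(1-z^2),\qquad|z|\le\frac v{rQ_1}+\frac{R_1^v+R_2^v}{Q_1}. \tag{25}$$

When $\omega_k=1$, the density of $H_\omega$ on $\{v>0\}$ equals $v$, and $v\ge\mu\ge1/n$ there for large $n$. Also $\|v\|^2=2\mu^2$. By (22) and (23), $E_1z^2\lesssim\mu^2\log n$. Choose $c_1$ so that $nE_1z^2\le1/4$.

The last term in (25) is bounded by an absolute constant, and

$$E_1\Big(\frac v{rQ_1}\Big)^4\lesssim\int_0^1\!\!\int_0^\infty\frac{v^4}{(r+v)^3}\,dr\,dw=\frac{\|v\|^2}2.$$

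With (23), this gives $nE_1z^4\lesssim n\mu^2\lesssim1/J$. By Chebyshev's inequality, the event

$$\mathcal E=\Big\{\sum_{i=1}^nz(X_i,Y_i)^2\le1/2\Big\}$$

has probability at least $1-C/J$ when $\omega_k=1$. On $\mathcal E$, (25) shows that the sample likelihoods satisfy $\mathcal L_1^2\le2\mathcal L_0\mathcal L_2$. Since $T_k\ge0$, the Cauchy–Schwarz inequality on $\mathcal E$ and on its complement gives

$$E_1T_k\le(2\,E_0T_k\,E_2T_k)^{1/2}+C(E_1T_k^2/J)^{1/2}. \tag{26}$$

*Step 3: averaging.* Average (26) over $k$ and uniformly over the other coordinates of $\omega$. By (24), the average of $E_iT_k$ is within $3\kappa$ of $i$, and the average of $E_1T_k^2$ is at most $2+6\kappa^2J$. Another application of the Cauchy–Schwarz inequality gives

$$1-3\kappa\le\{6\kappa(2+3\kappa)\}^{1/2}+C(1/J+\kappa^2)^{1/2}.$$

For large $J$ this forces $\kappa\ge c$. Hence $\mathcal R\gtrsim\mu^2J^2\asymp(\log n)/n$. $\square$

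## References

[1] Bücher, A., Dette, H. and Volgushev, S. (2011). New estimators of the Pickands dependence function and a test for extreme-value dependence, *The Annals of Statistics*, **39**, 1963-2006.

[2] Bücher, A. and Staud, T. (2024). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution, arXiv:2409.08661.

[3] Capéraà, P., Fougères, A.-L. and Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas, *Biometrika*, **84**, 567-577.

[4] Chang, Y. and Chen, Q. (2024). On the maximal correlation of some stochastic processes, arXiv:2411.17109.

[5] Dabrowska, D. M. (1988). Kaplan–Meier estimate on the plane, *The Annals of Statistics*, **16**, 1475-1489.

[6] Fils-Villetard, A., Guillou, A. and Segers, J. (2008). Projection estimators of Pickands dependence functions, *The Canadian Journal of Statistics*, **36**, 369-382.

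[7] Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas, *The Annals of Statistics*, **37**, 2990-3022.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59-79.

[9] Hall, P. and Tajvidi, N. (2000). Distribution and dependence-function estimation for bivariate extreme-value distributions, *Bernoulli*, **6**, 835-844.

[10] Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities, 2nd ed.*, Cambridge University Press, Cambridge.

[11] Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities, *Probability Theory and Related Fields*, **150**, 663-690.

[12] Pickands, J. (1981). Multivariate extreme value distributions, *Bulletin of the International Statistical Institute*, **49**, 859-878.

[13] Segers, J. (2008). Non-parametric inference for bivariate extreme-value copulas, In *Topics in Extreme Values* (M. Ahsanullah and S. N. U. A. Kirmani, eds.), Nova Science Publishers, New York.

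[14] Suzukawa, A. Estimators of bivariate extreme value copulas, Graduate School of Public Policy, Hokkaido University.

[15] Tawn, J. A. (1988). Bivariate extreme value theory: Models and estimation, *Biometrika*, **75**, 397-415.

## Abstract

We study the dependence measures obtained by integrating a nonnegative concave function against the interior spectral measure of a bivariate extreme value copula. They include the values of one minus the Pickands dependence function and the maximal correlation. For independent observations, and without smoothness assumptions, we determine the minimax mean squared error of every such measure up to absolute constants. One rank-based estimator of the Pickands dependence function attains this order for all of them simultaneously. For the maximal correlation, the minimax risk is asymptotic to $2\log n/(n\log\log n)$ with known or unknown continuous margins. No member of the Box–Cox class, which contains the Pickands and CFG estimators, is simultaneously minimax up to a constant. For large $n$, every convex estimator loses a factor of order at least $\log\log n$ for some measure in the family.

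**Keywords**

extreme value copula, maximal correlation, minimax risk, Pickands dependence function, ranks, shape constraint
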